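# Redundant In Uniform: Self-Attention Vs. No Attention On Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Transformers such as GPS, and message-passing GNNs (MPGNNs) with a virtual node, are known to be incomparable when one network must serve graphs of all sizes. The known witness in favor of self-attention on edgeless graphs is a rational function of the vertex counts. We prove that it could not have been a class label or a count. On graphs of bounded degree with finitely many features, every integer-valued function that GPS networks uniformly approximate is computed exactly by a plain MPGNN, with neither attention nor a virtual node. These functions are precisely the continuous piecewise linear functions of the color-refinement histogram. The result allows any depth, any width and arbitrary real weights. Virtual nodes, in contrast, decide all polynomial inequalities in the histogram, so on discrete targets the two models are strictly ranked. The proof rests on a rigidity theorem for decision boundaries that avoid the integer lattice. Its quantitative form shows that a GPS-decidable property is determined by polynomially many graphs of size polynomial in the network's sensitivity. For virtual nodes there is no computable bound.

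## 1 Introduction

In a message-passing GNN, a vertex sees only a neighborhood of bounded radius. Two remedies are in common use. A virtual node (VN) aggregates all vertex states and broadcasts the result. Self-attention, as in the GPS architecture (Rampášek et al., 2022), lets every vertex form its own weighted average of all states.

Rosenbluth et al. (2024) compared the two in the *uniform* setting, in which a single network has to approximate the target on graphs of every size. They found that neither subsumes the other, already on edgeless graphs. A virtual node computes $|V|^2$, which GPS cannot. On a graph with $l$ vertices of one kind and $lr$ of another, GPS computes

$$l\left(\frac{3+2re^9}{1+re^9}+r\,\frac{3+2re^{12}}{1+re^{12}}\right),$$

which a virtual node cannot.

The first target is a natural count, whereas the second is read off an attention head. This leaves open what attention contributes on such graphs when the answer is discrete, as in classification and counting. There are two reasons to expect a substantial contribution:

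1) Attention multiplies, divides and exponentiates the frequencies of vertex types. Its decision surfaces are curved, while those of a ReLU network applied to type counts are flat.
2) If only the sign of an arbitrarily small output matters, transformers recognize all semialgebraic counting properties (Sälzer et al., 2025).

We prove that on bounded-degree graphs it contributes nothing. **Every integer-valued target that GPS uniformly expresses is computed exactly by a plain MPGNN.** For graph properties we obtain the following exact picture, where the histogram counts the vertices of each color after finitely many rounds of color refinement.

| Model | Expressible properties of bounded-degree graphs |
|---|---|
| MPGNN | Boolean combinations of integer **linear** inequalities in the histogram |
| GPS | Boolean combinations of integer **linear** inequalities in the histogram |
| MPGNN+VN with rational weights | Boolean combinations of integer **polynomial** inequalities in the histogram |

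The collapse cannot come from simulating attention, since the function above rules that out. Its cause is arithmetic. Attention is unaffected by duplicating a graph, so near a decision boundary the network is undecided along a whole segment of histograms. A uniform classifier must keep every such segment away from the integer lattice. By the geometry of numbers, this is possible only near finitely many rational hyperplanes.

The argument is quantitative and also applies at finite sizes. It therefore bears on a main motivation for uniform expressivity: passing from small training graphs to large test graphs.

Our main theorem covers all graphs of a given maximum degree over a finite feature set. It also covers classes such as trees and connected outerplanar graphs of bounded degree, and on these it allows random-walk encodings. It does not cover Laplacian encodings. We show that the degree bound is necessary for graph-level targets and unnecessary for vertex-level targets.

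Section 2 fixes the models, Section 3 presents the rigidity theorem, and Section 4 derives the expressivity results. Complete proofs are in the appendix.

### 1.1 Related Work

The closest work is Rosenbluth et al. (2024), whose models and notion of expressivity we adopt. Viewing a network as a function of vertex multiplicities also comes from their proof. Cai et al. (2023) approximate self-attention by virtual nodes using networks that grow with the graph.

Following Barceló et al. (2020), uniform expressivity is often characterized relative to first-order logic. Ahvonen et al. (2025) do this for real-valued GPS, using its invariance under duplication, and give an absolute characterization for floating-point arithmetic. Funk and Kojelis (2026) characterize the first-order vertex properties that GNNs with global readout express on bounded-degree graphs. Our characterization is for real arithmetic and assumes nothing about the definability of the target.

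Linear arithmetic describes GNNs with eventually constant piecewise linear activations (Benedikt et al., 2024). There it reflects the operations of the model. Here the model computes transcendental functions, and linearity is forced by the margin. Polynomial counting is studied for transformers by Sälzer et al. (2025) and for message passing by Sälzer et al. (2026). Our virtual-node construction uses multiplication by repeated averaging, as in the former work.

Computable bounds on the training size are studied for strings by Chen et al. (2025). Yang et al. (2026) rule them out for causal transformers using Hilbert's tenth problem, and Benedikt et al. (2024) prove related undecidability results for GNNs. Proposition 4.9 is an argument of this kind. Proposition 4.11 uses a dilution idea that Schönherr and Lutz (2025) employ for mean aggregation.

Our main tool is the flatness theorem of Khinchin (1948), applied recursively to lattice hyperplanes as in the integer programming algorithm of Lenstra (1983). We are not aware of an earlier use of it for the expressivity of attention.

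## 2 Preliminaries

We write $|x|$ for the $\ell_1$-norm of a vector. Graphs are finite, nonempty, simple and undirected, with a feature vector at each vertex. The class $\mathcal G_{\Sigma,\Delta}$ consists of the graphs of maximum degree at most $\Delta$ with features in the finite set $\Sigma$.

MLPs use ReLU and have real weights. Each occurrence of AGG may be coordinatewise sum, mean or max, with value $0$ on the empty multiset.

**MPGNN:** A message-passing layer with MLP $U$ maps the states $X=(x_v)_v$ to

$$\mathrm{MP}(X)_v=x_v+U\big(x_v,\mathrm{AGG}\{\!\{x_u:uv\in E\}\!\}\big).$$

An MPGNN applies an MLP to each feature, then finitely many layers, and outputs the real number $F(\mathrm{AGG}\{\!\{x_v:v\in V\}\!\})$ for an MLP $F$.

**MPGNN+VN:** After each message-passing layer, the vector $F'(\mathrm{AGG}\{\!\{x_u:u\in V\}\!\})$ is added to every state. The MLP $F'$ depends on the layer.

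**GPS:** An attention head returns, at vertex $v$,

$$\frac{\sum_u \exp\langle W_Qx_v,W_Kx_u\rangle\,W_Vx_u}{\sum_u \exp\langle W_Qx_v,W_Kx_u\rangle}.$$

A module SA is a linear function of finitely many heads. A GPS layer computes $Y=(X+\mathrm{SA}(X))+(X+\mathrm{MP}(X))$ and returns $Y+\mathrm{FF}(Y)$ for a vertexwise MLP FF. A GPS is built like an MPGNN from such layers. Both GPS and MPGNN+VN can simulate an MPGNN layer by layer.

**Expressivity:** A model *expresses* $h:\mathcal C\to\mathbb R$ if for every $\varepsilon>0$ some network $N$ satisfies $|N(G)-h(G)|\le\varepsilon$ for all $G\in\mathcal C$.

A network is *confident* on $G$ if $|N(G)|\ge1$. It *decides* a property $P\subseteq\mathcal C$ if it is confident on all of $\mathcal C$ and positive exactly on $P$. By rescaling and clipping the output, a model decides $P$ if and only if it expresses the characteristic function of $P$.

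**Histograms:** Let $\chi_0(v)$ be the feature of $v$, and let

$$\chi_{i+1}(v)=\big(\chi_i(v),\{\!\{\chi_i(u):uv\in E\}\!\}\big).$$

For $\mathcal C\subseteq\mathcal G_{\Sigma,\Delta}$, the set $\Gamma_L$ of depth-$L$ colors occurring in $\mathcal C$ is finite. A color $\tau\in\Gamma_L$ determines a color $\tau|_i\in\Gamma_i$ for every $i\le L$. The vector $\mathrm{hist}_L(G)\in\mathbb N^{\Gamma_L}$ counts the vertices of each color, so its norm is the number of vertices. Put $S_L=\{\mathrm{hist}_L(G):G\in\mathcal C\}$.

**Cells:** A *cell* is the set of real solutions of finitely many inequalities $\langle p,x\rangle\le\gamma$ with integer coefficients. It has *height* at most $H$ if all coefficients, including $\gamma$, can be chosen in $[-H,H]$. A subset of $\mathbb Z^k$ is *semilinear* if it is defined by a Boolean combination of integer linear inequalities and congruences. We call $\mathcal C\subseteq\mathcal G_{\Sigma,\Delta}$ *tame* if every $S_L$ is semilinear.

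**Positional Encodings:** An encoding is *local* if its value at $v$ depends only on the isomorphism type of a fixed-radius ball rooted at $v$. Random-walk encodings (RWSE) with a fixed number of steps are local. On $\mathcal G_{\Sigma,\Delta}$ a local encoding takes finitely many values, and we treat it as part of the features.

## 3 Decision Boundaries on the Integer Lattice

We first isolate the two properties of attention that our argument uses. A *domain* is a finite union of cells that is closed under multiplication by every $t\ge1$.

**Definition 3.1.** A map $f$ from a domain $D$ to $\mathbb R^d$ is *$K$-extensive* if, for all $x,y\in D$ and $t\ge1$,

$$|f(x)-f(y)|\le K|x-y|,\qquad |f(tx)-tf(x)|\le K(t-1).$$

It is *extensive* if it is $K$-extensive for some $K$.

Affine maps are extensive, as is every Lipschitz map that is homogeneous of degree one. The zero set of an extensive function can therefore be very complicated. A margin on the lattice makes all of this complexity irrelevant.

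**Theorem 3.2 (Lattice rigidity).** *Let $S\subseteq\mathbb Z^k$ be semilinear and contained in a domain $D$. There is a constant $c$ such that for every $K\ge2$ there is a family $\mathcal R_K$ of at most $K^c$ cells covering $S$ with the following properties.*

1. *Every cell has height at most $K^c$ and contains a point of $S$ of norm at most $K^c$.*
2. *Let $n\in\mathbb N\cup\{\infty\}$, and let $f:D\to\mathbb R$ be $K$-extensive with $|f(a)|\ge1$ for all $a\in S$ of norm at most $n$. Then, for every $C\in\mathcal R_K$, the sign of $f$ is constant on $\{a\in S\cap C:|a|\le n\}$.*

The family $\mathcal R_K$ depends on neither $f$ nor $n$.

To see the idea, let $S=\mathbb Z^k$ and $n=\infty$, and suppose that $f(x)=0$. The scaling condition keeps $|f|$ small on the segment from $(1-\frac1{4K})x$ to $x$. The Lipschitz condition keeps it small on a tube of radius about $1/K$ around that segment. The tube thus contains no lattice point, however long it is.

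The flatness theorem then gives a short nonzero integer vector $m$ for which $|\langle m,x\rangle|$ is bounded. So all zeros lie in finitely many rational slabs. Between the slabs the sign is constant. The lattice points inside them lie on finitely many hyperplanes, where we repeat the argument. Appendix B gives the proof.

## 4 Uniform Expressivity on Discrete Targets

**Prelude.** Two lemmas connect Theorem 3.2 to graphs. The first supplies the semilinear set.

**Lemma 4.1.** *The following classes are tame:*

1. *$\mathcal G_{\Sigma,\Delta}$, for every finite $\Sigma$ and every $\Delta$;*
2. *every subclass of $\mathcal G_{\Sigma,\Delta}$ that has bounded treewidth and is definable in monadic second-order logic (MSO), also after adding a local positional encoding.*

The second supplies the extensive function. Let $D_L$ consist of the nonzero vectors in $\mathbb R^{\Gamma_L}$ in which each coordinate is either $0$ or at least $1$. This is a domain containing $S_L$.

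**Lemma 4.2.** *Let $\mathcal C\subseteq\mathcal G_{\Sigma,\Delta}$, and let $N$ be a GPS with at most $L$ layers. There is an extensive $f:D_L\to\mathbb R$ with $N(G)=f(\mathrm{hist}_L(G))$ for all $G\in\mathcal C$.*

We say that $N$ has *sensitivity* at most $K$, where $K\ge2$, if $f$ can be chosen $K$-extensive. The proof yields a computable bound on the sensitivity in terms of the architecture and a bound on the weights.

The lemma is insensitive to architectural details. The layers may use any locally Lipschitz maps, including LayerNorm with a positive stabilizing constant, and any positive locally Lipschitz attention kernel. Mean-aggregating virtual nodes are a special case of attention. The final MLP may also use tanh, sigmoid or GELU. Our graph-level limitations on GPS hold for all these variants.

### 4.1 MPGNNs Subsume GPS On Discrete Targets

We can now state the main result. Piecewise linear functions have finitely many affine pieces.

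**Theorem 4.3.** *Let $\mathcal C$ be tame and let $h:\mathcal C\to\mathbb Z$. The following are equivalent.*

1. *GPS expresses $h$.*
2. *$h=F\circ\mathrm{hist}_L$ for some $L$ and some continuous piecewise linear $F$ with rational coefficients.*
3. *Some MPGNN computes $h$ exactly.*

*If networks with at most $L$ layers suffice in (1), then $L$ layers suffice in (3).*

The target may be unbounded. The proof applies rigidity twice. The first application, with the output as an extra coordinate, confines $h$ to finitely many affine functions. The second shows that linear inequalities decide which of them applies.

Call a property *linear* if, for some $L$, it is defined by a Boolean combination of integer linear inequalities in $\mathrm{hist}_L$. Define *polynomial* properties in the same way with integer polynomial inequalities.

**Corollary 4.4.** *On a tame class, GPS and MPGNNs both decide exactly the linear properties.*

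### 4.2 MPGNN+VNs Are Strictly Stronger

A sum-aggregating virtual node multiplies a broadcast value by $|V|$, and so escapes Lemma 4.2.

**Proposition 4.5.** *On any $\mathcal C\subseteq\mathcal G_{\Sigma,\Delta}$, MPGNN+VNs with rational weights decide exactly the polynomial properties.*

The difference is visible on very simple graphs, and already at finite sizes. Let $\mathcal M$ be the class of graphs of maximum degree at most one with a single feature value.

**Theorem 4.6.** *There is an absolute constant $c$ with the following property. If a GPS of any depth and width, with sensitivity at most $K$, decides whether $|E|^2\le|V|$ on the graphs of $\mathcal M$ with at most $n$ vertices, then $K^c\ge\sqrt n/2-2$. In particular, no GPS decides this property on $\mathcal M$.*

Theorem 4.3, Proposition 4.5 and Theorem 4.6 together rank the two models.

**Corollary 4.7.** *On $\mathcal G_{\Sigma,\Delta}$ with $\Delta\ge1$, MPGNN+VNs express every integer-valued target that GPS expresses. The converse fails already for graph properties.*

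### 4.3 Small Graphs Determine A GPS Property

Next we use the fact that the same cells serve all networks and all size bounds.

**Theorem 4.8.** *Fix a tame class $\mathcal C$ and a depth $L$. Call a GPS a $K$-network if it has at most $L$ layers and sensitivity at most $K$. There is a constant $c$ such that the following hold for every $K\ge2$.*

1. *If a $K$-network is confident on all graphs of $\mathcal C$ with at most $n$ vertices, then an $L$-layer MPGNN with at most $K^c$ parameters makes the same decisions on these graphs.*
2. *There is a set $\mathcal T_K\subseteq\mathcal C$ of at most $K^c$ graphs, each with at most $K^c$ vertices, with the following property. If a $K$-network decides $P$ on $\mathcal C$, then the labels that $P$ gives to $\mathcal T_K$ determine an MPGNN that decides $P$ on all of $\mathcal C$.*
3. *For such a $P$, let $N$ be any $K$-network with the correct sign on $\mathcal T_K$. If $N$ is confident on all graphs of $\mathcal C$ with at most $n$ vertices, then it is correct on all of them.*

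The bounds are independent of $n$, and they depend on the width only through $K$. Part (3) says that a network fitting the test set can start making errors only at a size by which it has lost its margin somewhere. Virtual nodes admit no analogous guarantee.

**Proposition 4.9.** *There are a finite $\Sigma$ and a computable sequence $(N_e)_{e\in\mathbb N}$ of rational MPGNN+VNs of one fixed architecture, each confident on all of $\mathcal G_{\Sigma,0}$, such that no computable function of $e$ bounds the size of the smallest graph accepted by $N_e$, where one exists.*

### 4.4 Unbounded Degree Helps Attention On Graphs, But Not On Vertices

Large degrees produce unbounded attention scores. The following example shows that Theorem 4.3 and Corollary 4.7 then fail. Its proof needs only graphs of logarithmic maximum degree.

**Proposition 4.10.** *Consider graphs with a single feature value, and let $I$ denote the number of isolated vertices. A two-layer GPS decides $\sum_v2^{\deg v}\le2I$ on all such graphs. No MPGNN+VN does.*

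For vertex-level targets, where the final MLP is applied to each vertex state, the collapse needs no bound on degrees or features. It also has a much simpler proof.

**Proposition 4.11.** *Let $\mathcal C$ be closed under disjoint unions and contain a one-vertex graph. If a GPS is within $\varepsilon<1/2$ of an integer-valued vertex target on $\mathcal C$, then so is the MPGNN obtained by replacing its attention outputs with suitable constants.*

## 5 Conclusion

We determined which discrete targets Graph Transformers uniformly express on bounded-degree graphs. They are the piecewise linear functions of the color histogram, which plain message passing already computes. On these graphs the advantage of attention over virtual nodes is confined to targets that are not integer-valued, while the advantage of virtual nodes persists for classification.

The results concern expressivity rather than compactness or training. The replacing MPGNN has a coordinate for every color, and the exponent in Theorem 4.8 depends on the number of colors. It remains open how much smaller attention can make a network, and what the corresponding characterization is with Laplacian encodings.

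## A Additional Definitions and Known Results

For a cell $C=\{x:\langle p_j,x\rangle\le\gamma_j\text{ for all }j\}$, put

$$\mathrm{viol}_C(x)=\sum_j\mathrm{ReLU}(\langle p_j,x\rangle-\gamma_j).$$

This is $0$ on $C$ and at least $1$ at every integer point outside $C$. We use the following known results.

**(F1) Flatness** (Khinchin, 1948; Barvinok, 2002, Chapter VII). For every $r$ there is a constant $\omega_r$ with the following property. If $T\subseteq\mathbb R^r$ is compact and convex, has nonempty interior, and contains no integer point, then some $m\in\mathbb Z^r\setminus\{0\}$ satisfies

$$\max_{u\in T}\langle m,u\rangle-\min_{u\in T}\langle m,u\rangle\le\omega_r.$$

**(F2) Linear sets** (Ginsburg and Spanier, 1966, applied in each orthant). Every semilinear subset of $\mathbb Z^k$ is a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_s$ with $b,p_j\in\mathbb Z^k$.

**(F3) Small solutions** (Schrijver, 1986, Theorem 17.1). If an integer system $Ax\le\gamma$ in $k$ variables has an integer solution, it has one whose entries are at most $k+1$ times the largest absolute subdeterminant of $[A\ \gamma]$ in absolute value.

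**(F4) Error bound** (Hoffman, 1952). For every nonempty cell $C$ there is a $\kappa$ such that every $x$ is within distance $\kappa\,\mathrm{viol}_C(x)$ of $C$.

**(F5) Semilinearity theorem** (Courcelle and Engelfriet, 2012, Chapter 7). Fix an MSO formula $\varphi(X_1,\dots,X_k)$ and a bound $w$. The vectors $(|X_1|,\dots,|X_k|)$ arising from satisfying assignments in $\Sigma$-labeled graphs of treewidth at most $w$ form a semilinear set.

## B Lattice Rigidity, Proof

Let $M\ge1$ be a common multiple of the moduli in a definition of $S$. Call a cell $C\subseteq D$ *full* if

$$a\in S\cap C\quad\Longrightarrow\quad(a+M\mathbb Z^k)\cap C\subseteq S.$$

Subcells of full cells are full.

For every inequality $\langle p,x\rangle\le\gamma$ in the definition of $S$, choose either it or $\langle p,x\rangle\ge\gamma+1$. Intersect the chosen half-spaces with one of the cells of $D$. In the resulting cell, membership of an integer point in $S$ depends only on its residue modulo $M$. Thus $S$ has a finite cover by full cells that does not depend on $K$.

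Below, *polynomial* means bounded by $(KH)^{c'}$, where $H\ge2$ bounds the height of the current cell and $c'$ depends only on $k$ and $M$.

A full cell that meets $S$ contains a point of $S$ of polynomial norm. Indeed, let $\rho\in\{0,\dots,M-1\}^k$ be the residue of some point of $S$ in the cell, substitute $x=\rho+My$, and apply (F3).

Call a pair $(f,n)$ *admissible* if it satisfies the hypothesis of Theorem 3.2(2). Call a cell *settled* if the conclusion holds on it for every admissible pair.

**Lemma B.1.** *Let $C$ be a full cell of dimension $r\ge1$ and height at most $H$ that meets $S$. Then $C\cap\mathbb Z^k$ is covered by polynomially many subcells of polynomial height, each of which is settled or has dimension less than $r$.*

*Proof.* **1) Coordinates.** Let $b$ be a point of $S\cap C$ of minimum norm. Its norm is polynomial. The affine hull of $C$ is cut out by turning some defining inequalities into equations. By Cramer's rule, its direction space has a basis of integer vectors with polynomial entries. Multiply these vectors by $M$ and take them as the columns of $B\in\mathbb Z^{k\times r}$. Put

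$$\phi(u)=b+Bu,\qquad Q=\phi^{-1}(C)=\{u\in\mathbb R^r:\langle p_j,u\rangle\le\gamma_j\text{ for all }j\}.$$

After dropping trivial inequalities, the $p_j$ are nonzero integer vectors. The $\gamma_j$ are nonnegative integers because $0\in Q$. All these numbers are polynomial. We have $\phi(Q)=C$, and fullness gives

$$\phi(Q\cap\mathbb Z^r)\subseteq S.\tag{1}$$

Let $\beta\ge1$ be the sum of the absolute values of the entries of $B$, and set

$$\eta=\frac1{4K(1+|b|)},\qquad\delta=\frac1{4K\beta}.$$

**2) Zeros lie in slabs.** Let $(f,n)$ be admissible with $|b|\le n$. Suppose that $x=\phi(u)\in C$ satisfies $|x|\le n$ and $f(x)=0$. We claim that one of the following holds:

- (i) $\gamma_j-2\delta|p_j|\le\langle p_j,u\rangle\le\gamma_j$ for some $j$;
- (ii) $|\langle m,u\rangle|\le\omega_r/\eta$ for some $m\in\mathbb Z^r$ with $0<|m|\le\omega_r/(2\delta)$.

Assume that (i) fails, and consider the convex body

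$$T=\{tu+w:\ 1-\eta\le t\le1,\ \|w\|_\infty\le\delta\}.$$

It lies in $Q$, because $t\ge1/2$ gives

$$\gamma_j-\langle p_j,tu+w\rangle\ge(1-t)\gamma_j+2t\delta|p_j|-\delta|p_j|\ge0.$$

Let $y=\phi(tu)=(1-t)b+tx$. Then $y\in C$ and $|y|\le n$. The point $y/t=x+(1/t-1)b$ belongs to $D$. The two conditions of Definition 3.1 give

$$|f(y/t)|\le K(1/t-1)|b|,\qquad |f(y/t)-f(y)/t|\le K(1/t-1).$$

Hence $|f(y)|\le K(1-t)(1+|b|)\le1/4$. Moreover $|Bw|\le\beta\delta=1/(4K)$. Therefore every point $z\in\phi(T)$ satisfies $|f(z)|\le1/2$ and $|z|\le n+1/8$.

By (1), an integer point of $T$ would give a point $a\in S$ with $|f(a)|\le1/2$. Since $|a|$ is an integer, we would also have $|a|\le n$. This contradicts admissibility, so $T$ has no integer point. Its width in direction $m$ is $\eta|\langle m,u\rangle|+2\delta|m|$. Now (F1) gives (ii), proving the claim.

In either case there is a nonzero $m\in\mathbb Z^r$ with

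$$|m|\le W,\qquad|\langle m,u\rangle|\le W,\tag{2}$$

where $W$ is a polynomial integer that does not depend on $f$, $n$ or $x$.

**3) Subdivision.** Let $d=\det(B^\top B)\ge1$ and $A=\mathrm{adj}(B^\top B)B^\top$, so that $AB$ is $d$ times the identity. For each $m\in\mathbb Z^r$ with $0<|m|\le W$, define

$$\lambda_m(x)=\langle m,A(x-b)\rangle.$$

This affine function has polynomial integer coefficients and satisfies $\lambda_m(\phi(u))=d\langle m,u\rangle$. In particular, it is not constant on $C$. The integer points of $C$ are covered by the following cells:

- (a) $C\cap\{\lambda_m=s\}$, for each $m$ and each integer $s$ with $|s|\le dW$;
- (b) $C\cap\bigcap_m\{\sigma_m\lambda_m\ge dW+1\}$, for each choice of signs $\sigma_m\in\{-1,1\}$.

All have polynomial height. There are polynomially many cells of kind (a), and they have dimension less than $r$. The nonempty cells of kind (b) lie in distinct regions of the arrangement of the hyperplanes $\lambda_m=0$. Since $J$ hyperplanes cut $\mathbb R^k$ into at most $(J+1)^k$ regions, their number is polynomial too.

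Finally, let $C'$ be of kind (b) and let $(f,n)$ be admissible. If $n<|b|$, then $S\cap C'$ has no point of norm at most $n$, by the choice of $b$. Otherwise (2) shows that $f$ has no zero on the convex set $C'\cap\{|x|\le n\}$. By continuity its sign is constant there. Thus $C'$ is settled. ∎

**Proof of Theorem 3.2.** Start with the initial cover by full cells. Discard cells that miss $S$, keep settled cells, and apply Lemma B.1 to the others. Cells of dimension zero are settled, so the process ends after at most $k$ rounds. Each round increases the height and the number of cells polynomially. Both are therefore at most $K^c$ at the end, as is the norm of a smallest point of $S$ in each cell. ∎

We will also use that all cells of $\mathcal R_K$ are full.

## C Uniform Expressivity, Proofs

**Proof of Lemma 4.1.** Part (1) also follows from the work of Kopczyński and Tan (2015) on spectra. We give a direct proof. The cases $L=0$ and $\Delta=0$ are immediate, so let $L,\Delta\ge1$.

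For $\tau\in\Gamma_L$ and $\sigma\in\Gamma_{L-1}$, let $m(\tau,\sigma)$ be the number of neighbors of color $\sigma$ prescribed by $\tau$. Given a nonzero $a\in\mathbb N^{\Gamma_L}$, create $a_\tau$ vertices with tag $\tau$ and feature $\tau|_0$. Let $V_\sigma$ contain the vertices whose tag truncates to $\sigma$.

Then $a\in S_L$ if and only if some graph on these vertices gives every vertex with tag $\tau$ exactly $m(\tau,\sigma)$ neighbors in each $V_\sigma$. Necessity is clear. For sufficiency, such a graph has degree at most $\Delta$, and induction on $i$ shows that a vertex with tag $\tau$ has color $\tau|_i$ in round $i$.

The requirement splits into independent problems, one for each pair $\{\sigma,\sigma'\}$. Each asks for a bipartite graph between $V_\sigma$ and $V_{\sigma'}$, or a graph on $V_\sigma$ if $\sigma=\sigma'$, with prescribed degrees at most $\Delta$. The number of vertices of each prescribed degree is linear in $a$. It is necessary that the two degree sums agree, respectively that the degree sum is even.

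Once the degree sum is at least $\Delta^2(\Delta+1)$, this is also sufficient. By the Gale–Ryser and Erdős–Gallai theorems, the remaining conditions on the decreasingly ordered degrees are, respectively,

$$\sum_{i\le s}d_i\le\sum_j\min(d'_j,s),\qquad\sum_{i\le s}d_i\le s(s-1)+\sum_{i>s}\min(d_i,s).$$

Both hold automatically for $s>\Delta$. For $1\le s\le\Delta$, the left sides are at most $\Delta^2$. The right sides are at least $\Delta^2$, because each sequence has at least $\Delta^2+\Delta$ positive entries.

Below this threshold there are only finitely many sequences of positive degrees. Each problem is therefore a semilinear condition on $a$.

For part (2), each color is first-order definable. Apply (F5) to the formula stating that $G\in\mathcal C$ and that $X_\tau$ is the set of vertices of color $\tau$, for every $\tau\in\Gamma_L$. At bounded degree, correctness of a local encoding is also first-order definable, so adding one preserves the hypotheses. ∎

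**Proof of Lemma 4.2.** For $\sigma\in\Gamma_i$ we define a state $z_\sigma(\mu)$ after layer $i$, where $\mu$ ranges over all probability vectors on $\Gamma_L$. For $i=0$ it is the embedded feature. For $\sigma=(\rho,\mathcal A)\in\Gamma_{i+1}$, apply the next layer with own state $z_\rho$, neighbor states $z_\alpha$ for $\alpha\in\mathcal A$, and head outputs

$$\frac{\sum_\tau\mu_\tau\exp\langle W_Qz_\rho,W_Kz_{\tau|_i}\rangle\,W_Vz_{\tau|_i}}{\sum_\tau\mu_\tau\exp\langle W_Qz_\rho,W_Kz_{\tau|_i}\rangle}.$$

For $\mu=\mathrm{hist}_L(G)/|V|$ these are the actual states in $G$.

By induction, all states are bounded and Lipschitz in $\mu$. Indeed, bounded states give bounded scores, so the denominator is bounded away from zero. All other operations are Lipschitz on bounded sets.

Write $\bar z_\tau$ for the final state belonging to $\tau\in\Gamma_L$. Put $\Phi(\mu)=\sum_\tau\mu_\tau\bar z_\tau(\mu)$ and $\hat x=x/|x|$. For sum, mean and max readout, the pooled vector is, respectively,

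$$\Psi(x)=|x|\,\Phi(\hat x),\qquad\Psi(x)=\Phi(\hat x),\qquad\Psi(x)=\max_{\tau:\,x_\tau>0}\bar z_\tau(\hat x).$$

On $D_L$ we have $|x|\ge1$ and $|\hat x-\hat y|\le2|x-y|/|x|$. Hence the first two maps are Lipschitz, and the third is Lipschitz on pairs with equal support. Pairs with different supports are at distance at least $1$, and the third map is bounded, so it is Lipschitz as well.

The first map satisfies $\Psi(tx)=t\Psi(x)$. The other two are bounded and satisfy $\Psi(tx)=\Psi(x)$. Thus all three are extensive.

Affine maps and coordinatewise ReLU are extensive on the whole space. If $\Psi$ is $K_1$-extensive and $g$ is $K_2$-extensive on the whole space, then

$$|g(\Psi(tx))-tg(\Psi(x))|\le|g(\Psi(tx))-g(t\Psi(x))|+|g(t\Psi(x))-tg(\Psi(x))|\le K_2(K_1+1)(t-1).$$

Composing $\Psi$ with the final MLP therefore gives an extensive function.

The same applies to any differentiable Lipschitz activation $\psi$ for which $s\psi'(s)-\psi(s)$ is bounded, as one sees by integrating $\frac{d}{dt}(\psi(ts)/t)$. This includes tanh, sigmoid and GELU. ∎

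**Lemma C.1.** *Let $\mathcal C\subseteq\mathcal G_{\Sigma,\Delta}$. For every MLP $F$, some $L$-layer MPGNN computes $F\circ\mathrm{hist}_L$ on $\mathcal C$.*

*Proof.* Maintain the one-hot encoding of $\chi_i(v)$ after layer $i$. This vector and its sum over the neighbors take finitely many values and determine $\chi_{i+1}(v)$. An MLP with rational weights can interpolate the required update, including cancellation of the skip connection. Sum readout then gives the histogram. ∎

**Proof of Theorem 4.3.** Every continuous piecewise linear function is computed by an MLP (Arora et al., 2018). So Lemma C.1 gives (2)⇒(3), and (3)⇒(1) is immediate. Assume (1).

**1) Finitely many affine functions suffice.** Take a GPS within $1/4$ of $h$, with at most $L_1$ layers, and let $f_1$ be given by Lemma 4.2. The value $h(G)$ is the integer nearest to $f_1(\mathrm{hist}_{L_1}(G))$, so we may regard $h$ as a function on $S_{L_1}$. The functions

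$$g_\pm(x,y)=4(y-f_1(x))\pm2$$

are extensive on the domain $D_{L_1}\times\mathbb R$. They have absolute value at least $1$ on the semilinear set $S_{L_1}\times\mathbb Z$. On that set, $y=h(a)$ holds exactly when $g_+(a,y)>0>g_-(a,y)$. By Theorem 3.2 with $n=\infty$, the graph of $h$ is semilinear.

By (F2), this graph is a finite union of sets $(b,\beta)+\sum_j\mathbb N(p_j,\pi_j)$. Consider one of them. If $\sum_j\lambda_jp_j=0$ with integers $\lambda_j$, then the positive and negative parts of $\lambda$ give two points of the graph with the same first component. Hence $\sum_j\lambda_j\pi_j=0$. The assignment $p_j\mapsto\pi_j$ therefore extends to a rational linear map.

We obtain rational affine functions $\ell_1,\dots,\ell_s$ such that $h(a)\in\{\ell_1(a),\dots,\ell_s(a)\}$ for every $a\in S_{L_1}$.

**2) Cells determine which function applies.** Let $q\ge1$ be a common denominator of all coefficients of the $\ell_i$. Take a GPS within $1/(4q)$ of $h$, and let $L\ge L_1$ bound its depth. Since $\mathrm{hist}_{L_1}$ is an integer linear function of $\mathrm{hist}_L$, we may regard $h$ and the $\ell_i$ as functions of $\mathrm{hist}_L$, with the same denominator $q$. Write $S=S_L$, and let $f_2$ be the extensive function of the new network.

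On $S$, the number $q(f_2-\ell_i)$ is within $1/4$ of the integer $q(h-\ell_i)$. Hence the extensive functions

$$4q(f_2-\ell_i)\pm2$$

have absolute value at least $1$ on $S$, and their signs determine whether $h=\ell_i$. Choose $K$ so that all $2s$ of them are $K$-extensive. By Theorem 3.2, for every $C\in\mathcal R_K$ there is an $\ell_C\in\{\ell_1,\dots,\ell_s\}$ with $h=\ell_C$ throughout $S\cap C$.

**3) The pieces can be joined continuously.** Distinct integer points are at distance at least $1$, and $h$ is within $1/4$ of the Lipschitz function $f_2$. Thus $h$ is Lipschitz on $S$. Let $\Lambda$ be a common Lipschitz constant of the functions $h-\ell_C$ on $S$.

Fix $C\in\mathcal R_K$ and $b\in S\cap C$, and let $M$ be the modulus from Appendix B. As a rational polyhedron, $C$ is the sum of a polytope and a cone generated by finitely many vectors $r_j\in M\mathbb Z^k$. Write $x\in C$ as $x_0+\sum_jt_jr_j$, with $x_0$ in the polytope and $t_j\ge0$. The point $b+\sum_j\lfloor t_j\rfloor r_j$ lies in $C$, and by fullness it lies in $S$. Its distance from $x$ is bounded independently of $x$.

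Combine this with (F4) and the fact that $\mathrm{viol}_C\ge1$ on $S\setminus C$. We get a constant $\kappa$, common to all cells, such that every $a\in S\setminus C$ has a point $a'\in S\cap C$ with $|a-a'|\le\kappa\,\mathrm{viol}_C(a)$. Since $h(a')=\ell_C(a')$,

$$h(a)\le\ell_C(a)+\Lambda\kappa\,\mathrm{viol}_C(a).$$

For $a\in S\cap C$ the same relation holds with equality. Choose an integer $R\ge\Lambda\kappa$. Because the cells cover $S$, the function

$$F(x)=\min_{C\in\mathcal R_K}\big(\ell_C(x)+R\,\mathrm{viol}_C(x)\big)$$

agrees with $h$ on $S$. It is continuous and piecewise linear with rational coefficients, which proves (2). If both approximating networks have at most $L$ layers, the whole argument takes place at depth $L$. ∎

**Proof of Corollary 4.4.** By Lemma 4.2 and Theorem 3.2, a property decided by a GPS is given by a finite union of cells, so it is linear.

Conversely, on integer points a Boolean combination of integer linear inequalities is a union of a finite family $\mathcal P$ of cells. By Lemma C.1 it is decided by an MPGNN with final MLP

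$$1-2\min_{C\in\mathcal P}\mathrm{viol}_C(x),\tag{3}$$

or with the constant $-1$ if $\mathcal P$ is empty. ∎

**Proof of Proposition 4.5.** Let a polynomial property be given. As in Lemma C.1, compute the indicators $e_\tau(v)$ of the depth-$L$ colors. Write $a=\mathrm{hist}_L(G)$, $n=|V|$ and $\mu=a/n$.

If every vertex stores the same $y\in[0,1]$, then the mean of $\mathrm{ReLU}(y+e_\tau(v)-1)$ over all vertices is $y\mu_\tau$. Starting from $y=1$, mean-aggregating virtual nodes can thus broadcast any finite set of monomials in $\mu$.

An integer polynomial with homogeneous parts $p_j$ satisfies $p(a)=\sum_jn^jp_j(\mu)$. A sum-aggregating virtual node multiplies a common value by $n$, so Horner's rule computes $p(a)$ exactly. This value is an integer, and the indicator of $p(a)>0$ is $\mathrm{ReLU}(p(a))-\mathrm{ReLU}(p(a)-1)$. A mean readout and a final MLP evaluate the Boolean combination.

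Conversely, group the vertices of an $L$-layer MPGNN+VN by color, as in the proof of Lemma 4.2. The output is obtained from $a$ and rational constants by arithmetic operations, maxima and case distinctions on the support of $a$. By the Tarski–Seidenberg theorem, its positivity is a Boolean combination of integer polynomial inequalities. ∎

**Proof of Theorem 4.6.** For every $L\ge1$, the class $\mathcal M$ has two colors, isolated and matched. Its histograms form the set $S=(\mathbb N\times2\mathbb N)\setminus\{0\}$. Let $c$ be the constant of Theorem 3.2 for this set. It does not depend on $L$.

For even $j$ with $4\le j\le\sqrt n$, let $G_j\in\mathcal M$ have $j$ edges and $j^2-1$ vertices. This graph must be rejected. For distinct such $i$ and $j$, the midpoint of the histograms of $G_i$ and $G_j$ is the histogram of a graph with $(i+j)/2$ edges and

$$\Big(\frac{i+j}2\Big)^2+\Big(\frac{i-j}2\Big)^2-1$$

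vertices. That graph has at most $n$ vertices and must be accepted.

Cells are convex, so no cell of $\mathcal R_K$ contains the histograms of two of the $G_j$. There are at least $\sqrt n/2-2$ such graphs and at most $K^c$ cells. ∎

**Proof of Theorem 4.8.** Take $\mathcal R_K$ for $S_L\subseteq D_L$, enlarging $c$ as needed.

For (1), let $\mathcal P$ consist of the cells containing the histogram of an accepted graph with at most $n$ vertices. By Theorem 3.2, the MPGNN given by formula (3) makes the required decisions. There are polynomially many cells, and a cell of polynomial height has polynomially many distinct defining inequalities. So the network has size polynomial in $K$.

For (2), choose for each cell $C$ a smallest graph $G_C\in\mathcal C$ whose histogram lies in $C$. Let $\mathcal T_K$ be the set of these graphs. The size bounds follow from Theorem 3.2(1). By Theorem 3.2(2) with $n=\infty$, the property $P$ is constant on each cell. It is therefore decided by formula (3) with $\mathcal P=\{C:G_C\in P\}$.

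For (3), let $G\in\mathcal C$ have at most $n$ vertices and histogram in $C$. Then $G_C$ also has at most $n$ vertices, so $N(G)$ and $N(G_C)$ have the same sign. This sign is correct for $G_C$, and $P$ agrees on $G$ and $G_C$. ∎

**Proof of Proposition 4.9.** There is an integer polynomial $p(e,x_1,\dots,x_m)$ for which it is undecidable, given $e$, whether $p(e,x)=0$ has a solution in $\mathbb N^m$ (Matiyasevich, 1993). Use $m+1$ features, and let $x_i$ count the vertices with feature $i$. The last feature allows $x=0$ in a nonempty graph.

The construction in Proposition 4.5 gives networks $N_e$ of a fixed architecture that decide $p(e,x)=0$. A computable bound on the smallest accepted graph would decide solvability by finite search. ∎

**Proof of Proposition 4.10.** The first layer computes the constant $1$, the degree, and the indicator $\mathrm{ReLU}(1-\deg v)$ of being isolated. The second uses a head with query $\ln2$, key $\deg v$, and this indicator as value. The head returns $I/Z$, where $Z=\sum_v2^{\deg v}$.

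On a graph with $n$ vertices, sum readout gives $s=n(1-2I/Z)$. If $Z\le2I$, then $s\le0$. Otherwise $Z\ge2I+1$, and $s\ge n/(2I+1)\ge1/3$. Thus $1-6s$ decides the property.

On a star with $a\ge1$ leaves together with $b\ge1$ isolated vertices, the property reads $b\ge2^a+2a$. The output of an MPGNN+VN on these graphs is a semialgebraic function of $(a,b)$. Its sign is therefore determined by the signs of finitely many nonzero real polynomials $p_i(a,b)$.

For large $a$, none of the polynomials $p_i(a,\cdot)$ vanishes identically, and Cauchy's bound shows that their roots are at most polynomial in $a$. Deciding the property would require a root in $[2^a+2a-1,\,2^a+2a]$ for every large integer $a$, a contradiction. ∎

**Proof of Proposition 4.11.** Let $o$ be a one-vertex graph in $\mathcal C$, and fix $G\in\mathcal C$ with $n$ vertices. For $\theta\in[0,1]$, run the network on $G\sqcup o$ with weighted attention. In both sums of each head, give weight $\theta/n$ to every vertex of $G$ and weight $1-\theta$ to $o$. The output $y_v(\theta)$ at a vertex $v$ of $G$ is continuous in $\theta$.

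For rational $\theta\in(0,1]$, this is the actual output on a disjoint union of copies of $G$ and $o$. It is therefore within $\varepsilon$ of an integer. By continuity the same holds for every $\theta\in[0,1]$. Since $\varepsilon<1/2$, the integer does not depend on $\theta$. At $\theta=1$ it is the target value of $v$ in $G$.

At $\theta=0$, every head returns the value vector that $o$ has in the one-vertex graph. These constants do not depend on $G$. Substituting them turns each GPS layer into an MLP of a vertex's own state and its neighborhood aggregate, which is a message-passing layer. The resulting MPGNN outputs $y_v(0)$, which is within $\varepsilon$ of the target. ∎
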